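\documentclass[11pt,onecolumn,romanappendices,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Cs}{C_{\rm S-CSI}}
\newcommand{\Cn}{C_{\rm S-NCSI}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Uv}{{\bf U}}
\newcommand{\Vv}{{\bf V}}
\newcommand{\Wv}{{\bf W}}
\newcommand{\Dv}{{\bf D}}
\newcommand{\Sv}{{\bf S}}
\newcommand{\Xv}{{\bf X}}
\newcommand{\Yv}{{\bf Y}}
\newcommand{\Zv}{{\bf Z}}
\newcommand{\de}{\delta(\epsilon)}
\DeclareMathOperator\E{E}
\let\P\relax
\DeclareMathOperator\P{P}

\begin{document}
\title{Wiretap Channel with Causal State Information:\\
New Bounds and the Secrecy Capacity of Layered Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete memoryless wiretap channel whose i.i.d.\ state is known causally to the encoder and the legitimate decoder. We prove a single-letter lower bound on the secrecy capacity that contains the bound of Chia and El Gamal, as well as the later bounds of Han and Sasaki and of Bassi, Piantanida, and Shamai for this model. On a binary-input example the new bound equals the capacity, $1/2$ bit, while the three earlier bounds are below $0.474$. We also prove an upper bound that uses causality and differs from a special case of the lower bound by one conditional entropy. The two bounds meet for \emph{layered} channels. In such a channel the eavesdropper sees a word determined by the input and the state, the receiver sees a prefix of that word whose length is independent of the input and the state, and, given the word and the state, the receiver is less noisy than the eavesdropper. The class contains all less noisy channels, and all channels with a deterministic eavesdropper and an erasure main channel of constant erasure probability. It includes channels whose causal and noncausal secrecy capacities differ.
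\end{abstract}

\section{Introduction}
Consider a wiretap channel~\cite{Wyner,CK} with input $X$, legitimate output $Y$, and eavesdropper output $Z$, whose transition law depends on an i.i.d.\ state $S$. If the sender and the legitimate receiver both observe the state, they can use it in two ways. They can adapt the input to it, and they can extract a secret key from it. The two uses interact, because the choice of input determines how much of the state the eavesdropper learns.

Khisti, Diggavi, and Wornell~\cite{KDW} studied key agreement over this channel. For message transmission with causal state information, Chia and El Gamal~\cite{CEG} obtained a lower bound on the secrecy capacity by encrypting each block with a key drawn from the states of the preceding block. Their bound is tight for several classes of channels, notably when $Y$ is less noisy than $Z$. Han and Sasaki proved it under strong secrecy~\cite{HS1}, and later~\cite{HS2} extended it by adapting the superposition codes of~\cite{GCP,Bunin} to causal encoding. In~\cite{HS2} they also determined the secrecy capacity for noncausal state information. A different extension follows from the scheme of Bassi, Piantanida, and Shamai~\cite{BPS} for channels with generalized feedback. In the cases where~\cite{CEG,HS2} determine the causal capacity of the present model, it equals the noncausal capacity.

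In this paper we prove a lower bound that contains the bounds of~\cite{CEG,HS2,BPS} for this model and can be strictly larger than all three. The improvement concerns the lower layer of a superposition code, which the eavesdropper is able to decode. Fresh bits placed in that layer are lost as key material. We fill the layer instead with a hash of a description of the preceding block, and the receiver uses the hash to resolve the upper layer of that block. If the eavesdropper can compute the description from her own output, the hash tells her nothing new, although it is new to the receiver.

Several ingredients of the scheme are known. Placing the bin index of a deterministic output in the next cloud center is the cooperative binning of Kolte, \"Ozg\"ur, and Permuter~\cite{KOP}, who use it to coordinate a sender with a relay. Here it serves to keep the entropy of the eavesdropper's output small. Two-stage descriptions of the preceding block are used for key generation in~\cite{BPS}, where the receiver decodes the channel codeword without their help. Dai~\cite{Dai} uses a Wyner--Ziv description to help the receiver of a wiretap channel with noiseless output feedback. Our chaining of keys follows~\cite{CEG,HS1}.

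We also prove an upper bound that can be strictly smaller than the noncausal capacity. It matches the lower bound on the layered channels defined in Section~\ref{sec:results}. These include the less noisy channels, but also channels in which the eavesdropper is the stronger receiver and channels in which neither receiver is stronger. For a deterministic eavesdropper and a main channel that is arbitrary up to a nondegeneracy condition, the bounds decide exactly when secrecy costs no rate. We do not determine the secrecy capacity of a general channel.

Section~\ref{sec:def} defines the problem. Section~\ref{sec:results} states the bounds, compares them with earlier work, and derives the capacity results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the bounds.

\section{Problem Definition}\label{sec:def}
A discrete memoryless wiretap channel (DM-WTC) with state is specified by finite alphabets $\mathcal X,\mathcal S,\mathcal Y,\mathcal Z$, a state pmf $p(s)$, and a transition law $p(y,z|x,s)$. The states are i.i.d.\ and independent of the message $M$, which is uniform on $[1:2^{nR}]$. A causal encoder computes $X_i$ from $M$, $S^i$, and private randomness. The decoder computes $\hat M$ from $(Y^n,S^n)$. The rate $R$ is achievable if some sequence of codes has $\P\{\hat M\ne M\}\to0$ and $\frac1nI(M;Z^n)\to0$. The supremum of such rates is the secrecy capacity $\Cs$. Allowing $X_i$ to depend on all of $S^n$ defines $\Cn$. We write
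\[
C_0=\max_{p(x|s)}I(X;Y|S)
\]
for the capacity without a secrecy constraint.

The codes we construct satisfy $I(M;Z^n)\to0$. All results on $\Cs$ therefore hold under strong secrecy as well.

We call a joint distribution of $(S,X,Y,Z)$ and finite-valued auxiliary variables $U,V,\ldots$ \emph{admissible} if it agrees with $p(s)$ and $p(y,z|x,s)$, if $(U,V,\ldots)\to(X,S)\to(Y,Z)$ is a Markov chain, and if $U$ is independent of $S$. The other auxiliary variables may depend on $S$.

Logarithms are binary, $h(\cdot)$ is the binary entropy function, and $x^+=\max\{x,0\}$. Typicality is as in~\cite{EGK}. The symbol $\de$ denotes a positive quantity that tends to zero with the typicality parameter $\epsilon$ and may change from line to line.

\section{Summary of Main Results}\label{sec:results}

\subsection*{Lower Bound}

\begin{theorem}\label{thm:lower}
For every DM-WTC with state known causally at the encoder and decoder, and every admissible $(U,V,W,D)$, we have $\Cs\ge\min\{R_1,R_2,R_3\}$, where
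\begin{align*}
R_1&=I(U,V;Y|S)-I(W,D;X|U,V,Y,S),\\
R_2&=I(V,D;Y|U,W,S)-I(V,D;Z|U,W,S)+H(S|Z,U,W),\\
R_3&=R_2+I(U;Y|S)-I(W;V,X|U,Y,S).
\end{align*}
\end{theorem}

The proof is in Section~\ref{sec:lower}. Our capacity results need only a special case. For admissible $(U,W,V)$ define
\begin{align*}
T_1&=I(U,W,V;Y|S),\\
T_2&=I(V;Y|U,W,S)-I(V;Z|U,W,S)+H(S|Z,U,W),\\
T_3&=I(U,W,V;Y|S)-I(W,V;Z|U,S)+H(S|Z,U).
\end{align*}
Put $\Omega=(U,W,V,S)$. Expanding, and using $H(S|U)=H(S)$, gives
\begin{equation}\label{eq:T}
\begin{aligned}
T_1&=H(Y|S)-H(Y|\Omega),\\
T_2&=H(Y,S|U,W)-H(Z|U,W)+H(Z|\Omega)-H(Y|\Omega),\\
T_3&=H(Y,S)-H(Z|U)+H(Z|\Omega)-H(Y|\Omega).
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:lower}
For every admissible $(U,W,V)$,
\[
\Cs\ge\min\{T_1,\;T_2,\;T_3-H(W|U,Z)\}.
\]
\end{corollary}

To see this, replace $V$ by $(V,W)$ in Theorem~\ref{thm:lower} and let $D$ be constant. Then $R_1=T_1$, $R_2=T_2$, and $R_3=T_2+I(U;Y|S)-H(W|U,Y,S)$. By~\eqref{eq:T}, $T_3-T_2=I(U,W;Y,S)-I(W;Z|U)$, and hence $R_3=T_3-H(W|U,Z)$.

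We next compare with earlier bounds. Chia and El Gamal~\cite[Thm.~1]{CEG} proved the achievability of
\begin{align*}
R_{\rm CE}=\max\Big\{&\max_{p(v,x|s)}\min\{I(V;Y|S)-I(V;Z|S)+H(S|Z),\,I(V;Y|S)\},\\
&\max_{p(v)p(x|v,s)}\min\{H(S|Z,V),\,I(V;Y|S)\}\Big\}.
\end{align*}
The causal bound of Han and Sasaki~\cite[Thm.~3]{HS2}, applied with receiver output $(Y,S)$, is\footnote{With this output, their Case 2 dominates their other three cases. They take $V$ independent of $S$, which gives the same value by the functional representation lemma~\cite{EGK}.}
\begin{equation}\label{eq:HS}
R_{\rm HS}=\max_{p(u)p(v,x|u,s)}\min\{I(U,V;Y|S),\;I(V;Y|U,S)-I(V;Z|U,S)+H(S|Z,U)\}.
\end{equation}
Taking $U$ constant, or $U=V$, shows that $R_{\rm HS}\ge R_{\rm CE}$. Theorem~\ref{thm:lower} with $W$ and $D$ constant gives $R_{\rm HS}$. Finally, let $R_{\rm BPS}$ be the rate obtained from~\cite[Thm.~1]{BPS} by using Shannon strategies as inputs and the state as feedback. Appendix~\ref{app:BPS} shows that Theorem~\ref{thm:lower} contains $R_{\rm BPS}$, and that $R_{\rm BPS}\le R_{\rm HS}$ whenever $X\to(Z,S)\to Y$. The following example shows that the improvement over all three can be strict.

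\medskip
\noindent\emph{Example 1.} Let $X,S\in\{0,1\}$ with $\P\{S=1\}=4/5$, and let $Z=XS$. Independently of $(X,S)$, the receiver obtains $Y=Z$ with probability $\pi$ and an erasure otherwise. Thus $C_0=4\pi/5$. We claim that for $\pi=5/8$,
\begin{equation}\label{eq:gap}
\max\{R_{\rm CE},R_{\rm HS},R_{\rm BPS}\}<0.474<\tfrac12=\Cs .
\end{equation}
For an admissible $U$, put $\alpha_u=\P\{X=1|U=u,S=1\}$ and $\alpha=\E\alpha_U$. Then
\begin{equation}\label{eq:ex}
\begin{gathered}
H(Z|S)=\tfrac45h(\alpha),\qquad H(Z|U,S)=\tfrac45\E h(\alpha_U),\qquad H(Z|U)=\E h(\tfrac45\alpha_U),\\
H(S|Z,U)=H(S)-H(Z|U)+H(Z|U,S).
\end{gathered}
\end{equation}

In Corollary~\ref{cor:lower}, let $W=Z$, let $V$ be constant, and let $U$ be binary with $\P\{U=1\}=5/7$, $\alpha_0=0$, and $\alpha_1=7/10$. Then $H(W|U,Z)=0$, $\alpha=1/2$, and $T_1=1/2$. Since $H(Z|U)\le5/7<h(4/5)=H(S)$,
\[
T_3=T_1+H(S)-H(Z|U)>\tfrac12,\qquad
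T_2=H(S|Z,U)>\tfrac47h(0.7)>\tfrac12 .
\]
Therefore $\Cs=C_0=1/2$.

Since $X\to(Z,S)\to Y$, it remains to bound $R_{\rm HS}$. With $\rho=I(V;Z|U,S)$, the two terms in~\eqref{eq:HS} are
\[
\tfrac58\big(I(U;Z|S)+\rho\big)\qquad\text{and}\qquad H(S|Z,U)-\tfrac38\rho .
\]
The first is at most $h(\alpha)/2$. Their average with weights $3/8$ and $5/8$ does not involve $\rho$, and by~\eqref{eq:ex} it equals
\[
\tfrac58\Big(h(\tfrac45)+\tfrac3{10}h(\alpha)-\E\big[h(\tfrac45\alpha_U)-\tfrac12h(\alpha_U)\big]\Big).
\]
Let $\phi(x)=[h(4x/5)-h(x)/2]/x$ for $0<x\le1$. On $(0,1)$ we have $x^2\phi'(x)=\log(1-4x/5)-\frac12\log(1-x)$, which has the sign of $x-15/16$. So $\phi$ has minimum value
\[
\lambda=\phi(15/16)=\tfrac12\log15-\tfrac45\log3>0.6854 .
\]
The expectation above is thus at least $\lambda\alpha$, and
\[
R_{\rm HS}\le\max_{0\le\alpha\le1}\min\Big\{\tfrac12h(\alpha),\;\tfrac58\big(h(\tfrac45)+\tfrac3{10}h(\alpha)-\lambda\alpha\big)\Big\}.
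\]
We have $h(0.365)<0.9468$ and $h(4/5)<0.7220$. For $\alpha\le0.365$ the first term is below $0.4734$. For $\alpha\ge0.365$ the second term is decreasing, because $h'(\alpha)<1$ there, and its value at $0.365$ is below $0.4725$. This proves~\eqref{eq:gap}.

\medskip
The example also explains the scheme. A cloud center $U^n$ can convey $nI(U;Y|S)$ bits to the receiver. If these bits are fresh, they add to the entropy of the eavesdropper's output. We let them be a hash of the previous block of $Z$, which the sender can compute. The eavesdropper can then predict $U^n$, so the entropy rate of her output is only $H(Z|U)$. The receiver cannot predict $U^n$, and he uses it to fill in the erasures of the previous block. He therefore receives data at the full rate $C_0$, while at least $C_0+H(S)-H(Z|U)$ bits per symbol of data and state remain hidden. As $H(Z|U)<H(S)$, this is enough key to encrypt data at rate $C_0$. In Theorem~\ref{thm:lower} the hashed variable is a general description $W$, and $D$ is a second description that supplies further key.

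\subsection*{Upper Bound}

\begin{theorem}\label{thm:upper}
For every DM-WTC with state known causally at the encoder and decoder,
\[
\Cs\le\max\min\{T_1,\;T_2,\;T_3\},
\]
where the maximum is over admissible $(U,W,V)$. It is attained with alphabets of size at most $|\mathcal X||\mathcal S|+4$.
\end{theorem}

The proof is in Section~\ref{sec:upper}. The only difference between this bound and Corollary~\ref{cor:lower} is the term $H(W|U,Z)$.

Han and Sasaki~\cite[Cor.~1]{HS2} showed that $\Cn$ is given by~\eqref{eq:HS} with the maximum extended to all $p(u,v,x|s)$. Using $(U,W)$ as their first auxiliary variable gives $\min\{T_1,T_2\}\le\Cn$. Hence Theorem~\ref{thm:upper} is at least as tight as any bound that is valid for noncausal encoders, including~\cite[Thm.~2]{CEG}. Example 2 below shows that it can be strictly tighter.

\subsection*{Secrecy Capacity Results}

\noindent 1. Call the channel \emph{layered} if there is a word $G=(G_1,\ldots,G_t)=g(X,S)$, with $t\ge0$, that has the following properties.
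\begin{itemize}
\item[(L1)] $G$ is a function of $Z$.
\item[(L2)] There is a depth $\Theta\in[0:t]$, independent of $(X,S)$, such that $Y=(\Theta,G_1,\ldots,G_\Theta)$ when $\Theta<t$, and $Y=(t,Y')$ when $\Theta=t$. Here $Y'$ is the output of any channel $p(y'|x,s)$ for which $G$ is a function of $(Y',S)$.
\item[(L3)] Given $(G,S)$, the receiver is less noisy than the eavesdropper. That is, $I(V;Y|G,S)\ge I(V;Z|G,S)$ for every pmf $p(v,x,s)$ with $V\to(X,S)\to(Y,Z)$.
\end{itemize}
Reception of a random prefix is the layered erasure model of fading used by Tse and Yates~\cite{TY}. For $t=0$ we recover the less noisy class of~\cite[Thm.~3]{CEG}. If $Z=G$, then (L1) and (L3) hold automatically, for any function $g$.

Let $\pi_k=\P\{\Theta\ge k\}$, so that $1\ge\pi_1\ge\cdots\ge\pi_t$. For a pmf $p(u)p(x|u,s)$ put
\[
\Delta=I(X;Y|G,U,S),\qquad
\Lambda=H(S|Z,U)-I(X;Z|G,U,S),\qquad
e_k=H(G_k|G^{k-1},U,S).
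\]

\begin{theorem}\label{thm:cap}
For a layered DM-WTC with state known causally at the encoder and decoder, the bounds of Corollary~\ref{cor:lower} and Theorem~\ref{thm:upper} meet, and
\begin{equation}\label{eq:cap}
\Cs=\max_{p(u)p(x|u,s)}\left[\Delta+\min\left\{\Lambda,\;I(U;Y|S)+\min_{0\le\beta\le1}\Big(\beta\Lambda+\sum_{k=1}^t(\pi_k-\beta)^+e_k\Big)\right\}\right].
\end{equation}
It suffices to take $|\mathcal U|\le|\mathcal X||\mathcal S|+4$.
\end{theorem}

\begin{IEEEproof}
Suppose $(F,F')\to(X,S)\to(Y,Z)$. Conditioning on $\Theta$ in (L2), and using (L1), the chain rule gives
\begin{align*}
I(F;Y|F',S)&=\sum_k\pi_kI(F;G_k|G^{k-1},F',S)+I(F;Y|G,F',S),\\
I(F;Z|F',S)&=\sum_kI(F;G_k|G^{k-1},F',S)+I(F;Z|G,F',S).
\end{align*}
For admissible $(U,W,V)$ let $\rho_k=I(W,V;G_k|G^{k-1},U,S)\in[0,e_k]$. Then
\begin{align}
T_1&=I(U;Y|S)+\sum_k\pi_k\rho_k+I(W,V;Y|G,U,S),\label{eq:L1}\\
T_2&=I(V;Y|G,U,W,S)-I(V;Z|G,U,W,S)+H(S|Z,U,W)\nonumber\\
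&\qquad-\sum_k(1-\pi_k)I(V;G_k|G^{k-1},U,W,S),\label{eq:L2}\\
T_3&=T_1-\sum_k\rho_k-I(W,V;Z|G,U,S)+H(S|Z,U).\label{eq:L3}
\end{align}

\emph{Converse.} By the Markov condition,
\[
I(X;Y|G,U,S)=I(W;Y|G,U,S)+I(V;Y|G,U,W,S)+I(X;Y|G,U,W,V,S),
\]
and the same identity holds with $Z$ in place of $Y$. By (L3), each of the three terms for $Y$ is at least the corresponding term for $Z$. Together with $H(S|Z,U,W)\le H(S|Z,U)$, this turns~\eqref{eq:L1}--\eqref{eq:L3} into
\begin{equation}\label{eq:three}
\begin{aligned}
T_1&\le\Delta+I(U;Y|S)+\sum_k\pi_k\rho_k,\\
T_2&\le\Delta+\Lambda,\\
T_3&\le\Delta+I(U;Y|S)+\Lambda-\sum_k(1-\pi_k)\rho_k .
\end{aligned}
\end{equation}
For every $\beta\in[0,1]$ we have $(\pi_k-\beta)\rho_k\le(\pi_k-\beta)^+e_k$, and so
\[
\min\{T_1,T_3\}\le(1-\beta)T_1+\beta T_3\le\Delta+I(U;Y|S)+\beta\Lambda+\sum_k(\pi_k-\beta)^+e_k .
\]
Applying this to a maximizer in Theorem~\ref{thm:upper} proves the converse, with the stated bound on $|\mathcal U|$.

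\emph{Achievability.} Fix $p(u)p(x|u,s)$. By the minimax theorem, applied to $\beta\Lambda+\sum_k(\pi_k-\beta)\rho_k$,
\begin{equation}\label{eq:minimax}
\min_{0\le\beta\le1}\Big(\beta\Lambda+\sum_k(\pi_k-\beta)^+e_k\Big)
=\max_{0\le\rho_k\le e_k}\Big(\sum_k\pi_k\rho_k-\Big(\sum_k\rho_k-\Lambda\Big)^+\Big).
\end{equation}
Moving mass from one $\rho_k$ to another of smaller index keeps $\sum_k\rho_k$ fixed and does not decrease $\sum_k\pi_k\rho_k$. Hence some maximizer has the form $\rho_k=\theta_ke_k$ with $1\ge\theta_1\ge\cdots\ge\theta_t\ge0$.

By the functional representation lemma, we can write $X$ as a function of $(V,G,U,S)$ with $V$ independent of $(G,U,S)$. Let $\Theta'\in[0:t]$ be independent of all other variables, with $\P\{\Theta'\ge k\}=\theta_k$. Use the auxiliary variables
\[
U'=(U,\Theta'),\qquad W=(G_1,\ldots,G_{\Theta'}),\qquad V.
\]
They are admissible, and $W$ is a function of $(U',G)$, so $H(W|U',Z)=0$. The independence of $V$ gives
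\[
I(W,V;G_k|G^{k-1},U',S)=\theta_ke_k,\qquad I(V;G_k|G^{k-1},U',W,S)=0 .
\]
Since $(V,G,U,S)$ determines $X$, we have $I(V;Y|G,U',S)=I(X;Y|G,U,S)$, and likewise for $Z$. By~\eqref{eq:L1}--\eqref{eq:L3}, the terms $T_1,T_2,T_3$ for $(U',W,V)$ equal the right sides of~\eqref{eq:three} with $\rho_k=\theta_ke_k$. Corollary~\ref{cor:lower} and~\eqref{eq:minimax} now give~\eqref{eq:cap}.
\end{IEEEproof}

\medskip
\noindent 2. The formula simplifies for an ordinary erasure main channel.

\begin{corollary}\label{cor:erasure}
Let $Z=g(X,S)$ for any function $g$. Let $Y=X$ with probability $\pi$, and let $Y$ be an erasure otherwise, with erasures independent of $(X,S)$. Then
\[
\Cs=\max_{p(u)p(x|u,s)}\min\left\{
\begin{array}{l}
\pi H(X|S),\\
\pi H(X|Z,U,S)+H(S|Z,U),\\
\pi\big(H(X|S)+H(S)-H(Z|U)\big)
\end{array}\right\}.
\]
\end{corollary}

Indeed, the channel is layered with $t=1$, $G=Z$, and $Y'=X$. Here $\Lambda=H(S|Z,U)\ge0$, so the minimum over $\beta$ in~\eqref{eq:cap} is $\pi\min\{e_1,\Lambda\}$. It remains to substitute $\Delta=\pi H(X|Z,U,S)$, $\Delta+I(U;Y|S)+\pi e_1=\pi H(X|S)$, and $\Lambda-e_1=H(S)-H(Z|U)$.

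\medskip
\noindent 3. For a deterministic eavesdropper, no erasure structure is needed to decide whether secrecy costs any rate.

\begin{theorem}\label{thm:free}
Let $Z=g(X,S)$. Assume that $g(x,s)=g(x',s)$ whenever $p(y|x,s)=p(y|x',s)$ for all $y$. Then $\Cs=C_0$ if and only if some $p(u)p(x|u,s)$ satisfies
\begin{equation}\label{eq:free}
I(X;Y|S)=C_0,\qquad H(Z|U)\le H(S),\qquad H(S|Z,U)+I(X;Y|Z,U,S)\ge C_0 .
\end{equation}
\end{theorem}

The assumption holds in particular if, in each state, distinct inputs give distinct distributions of $Y$.

\begin{IEEEproof}
If~\eqref{eq:free} holds, apply Corollary~\ref{cor:lower} with $W=Z$ and $V=X$. Its three terms are $C_0$, $H(S|Z,U)+I(X;Y|Z,U,S)$, and $C_0+H(S)-H(Z|U)$, so $\Cs=C_0$.

Conversely, suppose $\Cs=C_0$, and take a maximizer in Theorem~\ref{thm:upper}. From $C_0\le T_1=I(X;Y|S)-I(X;Y|\Omega)$ we get $I(X;Y|S)=C_0$ and $I(X;Y|\Omega)=0$. Given $\Omega$, all inputs of positive probability therefore produce the same distribution of $Y$. By the assumption, $H(Z|\Omega)=0$. Now~\eqref{eq:T} gives $C_0\le T_3=C_0+H(S)-H(Z|U)$. Finally,
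\[
C_0\le T_2\le I(V;Y|Z,U,W,S)+H(S|Z,U)\le I(X;Y|Z,U,S)+H(S|Z,U),
\]
which is the last condition in~\eqref{eq:free}.
\end{IEEEproof}

\medskip
\noindent\emph{Example 2.} The channel of Example 1 is layered, with $G=Y'=Z$, and it satisfies the assumption of Theorem~\ref{thm:free} for $\pi>0$. Let
\[
\psi(x)=h(\tfrac45)+\tfrac45h(x)-h(\tfrac45x),
\]
and now take $\pi=\frac54\psi(\frac12)\approx0.689$, so that $C_0=\psi(\frac12)$. A uniform input gives $I(Z;Y|S)=H(S|Z)=C_0$. The noncausal formula of~\cite{HS2} with $U=V=Z$ then shows that $\Cn=C_0$.

Suppose that~\eqref{eq:free} holds. Its first condition forces $\E\alpha_U=1/2$. By~\eqref{eq:ex}, its last condition reads $\E\psi(\alpha_U)\ge\psi(1/2)$. The function $\psi$ is strictly concave, since $\psi''(x)$ is a positive multiple of $(1-4x/5)^{-1}-(1-x)^{-1}$. Hence $\alpha_U\equiv1/2$. But then $H(Z|U)=h(2/5)>H(S)$, a contradiction. Thus $\Cs<\Cn$ for this channel. In particular, Theorem~\ref{thm:cap} cannot be proved by a converse that also applies to noncausal encoders.

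\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We first reduce the construction of a secret code to the estimation of three entropies. A \emph{causal procedure} of length $N$ starts from a uniform binary string $L$ independent of $S^N$. It computes $X_i$ from $L$, $S^i$, and private randomness. At the end, the sender computes a finite-valued record $A$ that includes $L$, using $L$, $S^N$, and the private randomness. The procedure need not be reliable or secret.

\begin{proposition}\label{prop:chain}
Every causal procedure satisfies
\[
N\Cs\ge\min\{H(L),\,H(A,S^N|Z^N)\}-H(A|Y^N,S^N).
\]
If the procedure uses a finite-valued random codebook $\Cc$, independent of $L$, $S^N$, and the private randomness, the same holds with the entropies conditioned on $\Cc$.
\end{proposition}

The proof is in Appendix~\ref{app:chain}.

Fix an admissible $(U,V,W,D)$, and put
\[
a=I(W;V,X|U,Y,S),\qquad c=I(U;Y|S)=I(U;Y,S).
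\]
We may assume that $V$ is a uniform binary string independent of $(U,S)$. By continuity it is enough to treat $p(v|u,s)$ with dyadic entries. In that case $V=v(V',U,S)$ for such a string $V'$, with $V'\to(U,V,S)\to(X,W,D,Y,Z)$. Every term of $R_1,R_2,R_3$ that involves $V$ is conditioned on $S$, and it either contains $U$ together with $V$ or is conditioned on $U$. Replacing $V$ by $V'$ therefore changes none of them.

We use the following two-stage form of Wyner--Ziv coding, proved in Appendix~\ref{app:WZ}.

\begin{proposition}\label{prop:WZ}
Let $(U^n,V^n,X^n,S^n,Y^n,Z^n)$ be i.i.d.\ with the fixed distribution. For small $\epsilon>0$ and all large $n$, there are functions $W^n,D^n$ of $(U^n,V^n,X^n,S^n)$, and a binary string $B^*=B^*(W^n)$ of length $\lceil n(a+\de)\rceil$, such that:
\begin{enumerate}
\item $H(F^n|F'^n)\le n(H(F|F')+\de)$ for any two subcollections $F,F'$ of $(U,V,W,D,X,S,Y,Z)$;
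\item $H(W^n|U^n)\le n(I(W;V,X,S|U)+\de)$;
\item $H(W^n|B^*,U^n,Y^n,S^n)\le n\de$;
\item $H(D^n|U^n,V^n,W^n,Y^n,S^n)\le n(I(D;X|U,V,W,Y,S)+\de)$.
\end{enumerate}
\end{proposition}

We now construct a causal procedure with $b$ blocks of length $n$, so that $N=bn$. We write $\Zv(j)$ for the eavesdropper's sequence in block $j$ and $\Zv^b$ for all her blocks, and similarly for the other variables.

\subsubsection*{Codebook generation}
Let $|B^*|$ be the length of $B^*$, and set
\[
\ell=\lfloor n(c-\de)^+\rfloor,\qquad \ell_B=\min\{\ell,|B^*|\},\qquad \ell_0=\ell-\ell_B .
\]
Up to errors of at most $n\de$, we have $\ell_0=n(c-a)^+$ and $|B^*|-\ell_B=n(a-c)^+$. For each $j\in[1:b]$ and each $l\in\{0,1\}^\ell$, independently draw $u_j^n(l)$ from $\prod_ip(u_i)$. These sequences form $\Cc$.

\subsubsection*{Encoding}
The string $L$ consists of strings $L_j\in\{0,1\}^{\ell_0}$ and sequences $\Vv(j)$, for $j\in[1:b]$. Let $B_0$ be the zero string of length $\ell_B$. In block $j$ the sender sets
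\[
\Uv(j)=u_j^n(L_j,B_{j-1})
\]
and draws each input from $p(x|u,v,s)$, using the current symbols of $\Uv(j)$ and $\Vv(j)$ and the current state. After the block she computes $\Wv(j)$ and $\Dv(j)$ as in Proposition~\ref{prop:WZ}, and lets $B_j$ be the first $\ell_B$ bits of $B^*(\Wv(j))$. The record is $A=(L,\Wv^b,\Dv^b)$.

Given $\Cc$, $L_j$, and all earlier blocks, the sequences $\Vv(j),\Xv(j),\Sv(j),\Yv(j),\Zv(j)$ are generated from $\Uv(j)$ by the memoryless law $p(v,x,s,y,z|u)$. Moreover, the index $(L_j,B_{j-1})$ is independent of the codebook of block $j$, so $\Uv(j)$ is i.i.d.\ when averaged over $\Cc$. Each block therefore has the distribution assumed in Proposition~\ref{prop:WZ}.

\subsubsection*{Analysis of the receiver's uncertainty}
The codebook of block $j$ either has a single word or has rate below $I(U;Y,S)$. By the packing lemma and Fano's inequality,
\[
H(L_j,B_{j-1}|\Yv(j),\Sv(j),\Cc)\le n\de .
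\]
These indices and $\Cc$ determine $\Uv^b$, and $H(B_b)\le nc$. Hence
\[
H(A|\Yv^b,\Sv^b,\Cc)\le N\de+nc+\sum_{j=1}^bH\big(\Wv(j),\Vv(j),\Dv(j)\,\big|\,B_j,\Uv(j),\Yv(j),\Sv(j)\big).
\]
Expand each summand in the order $\Wv(j),\Vv(j),\Dv(j)$. By part 3 of Proposition~\ref{prop:WZ}, the first term is at most $|B^*|-\ell_B+n\de$. Parts 1 and 4 bound the other two. We obtain
\begin{equation}\label{eq:bob}
\frac1NH(A|\Yv^b,\Sv^b,\Cc)\le\Gamma_Y+(a-c)^++\frac cb+\de,
\end{equation}
where $\Gamma_Y=H(V|U,W,Y,S)+I(D;X|U,V,W,Y,S)$.

\subsubsection*{Analysis of the eavesdropper's equivocation}
The codeword $\Uv(j)$ is a function of $(\Cc,L_j,\Wv(j-1))$. Applying the chain rule block by block gives
\begin{align*}
H(A,\Sv^b,\Zv^b|\Cc)&=b\big[\ell_0+nH(V,S,Z|U)+H(W^n,D^n|U^n,V^n,S^n,Z^n)\big],\\
H(\Zv^b|\Cc)&\le H(L_1,\ldots,L_b,\Wv^b,\Zv^b|\Cc)\\
&\le b\big[\ell_0+H(W^n|U^n)+H(Z^n|U^n,W^n)\big].
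\end{align*}
The hash $B_{j-1}$ contributes nothing to the second bound, because it is determined by $\Wv(j-1)$. Next, since $(U^n,V^n,X^n,S^n,Z^n)$ is i.i.d., part 1 of Proposition~\ref{prop:WZ} gives
\begin{align*}
H(W^n,D^n|U^n,V^n,S^n,Z^n)&\ge I(W^n,D^n;X^n|U^n,V^n,S^n,Z^n)\\
&=nH(X|U,V,S,Z)-H(X^n|U^n,V^n,W^n,D^n,S^n,Z^n)\\
&\ge n\big(I(W,D;X|U,V,S,Z)-\de\big).
\end{align*}
Subtracting, and using parts 1 and 2, we get
\begin{align}
\frac1NH(A,\Sv^b|\Zv^b,\Cc)&\ge H(V,S,Z|U)+I(W,D;X|U,V,S,Z)\nonumber\\
&\qquad-I(W;V,X,S|U)-H(Z|U,W)-\de\nonumber\\
&\stackrel{(a)}{=}\Gamma_Z-\de,\label{eq:eve}
\end{align}
where $\Gamma_Z=H(V,S|U,W,Z)+I(D;X|U,V,W,Z,S)$. Step $(a)$ uses the identity
\[
I(W;V,X,S|U)=I(W;V,S,Z|U)+I(W;X|U,V,S,Z),
\]
which follows from the Markov condition.

\subsubsection*{Rate analysis}
We have $H(L)/N\ge H(V)+(c-a)^+-\de$. Substitute this, \eqref{eq:bob}, and~\eqref{eq:eve} into Proposition~\ref{prop:chain}. Letting $b\to\infty$ and $\epsilon\to0$, with $n$ large, gives
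\begin{equation}\label{eq:rate}
\Cs\ge\min\big\{H(V)+c-a-\Gamma_Y,\;\;\Gamma_Z-\Gamma_Y-(a-c)^+\big\}.
\end{equation}
Since $V$ is independent of $(U,S)$,
\[
H(V)-H(V|U,W,Y,S)=I(V;Y|U,S)+I(V;W|U,Y,S).
\]
Also $a=I(V;W|U,Y,S)+I(W;X|U,V,Y,S)$. The first term in~\eqref{eq:rate} is therefore $R_1$. For the second term,
\begin{align*}
H(V,S|U,W,Z)-H(V|U,W,Y,S)&=H(S|Z,U,W)+I(V;Y|U,W,S)\\
&\qquad-I(V;Z|U,W,S),\\
I(D;X|U,V,W,Z,S)-I(D;X|U,V,W,Y,S)&=I(D;Y|U,V,W,S)-I(D;Z|U,V,W,S),
\end{align*}
where the last identity uses the Markov condition. Adding the two gives $\Gamma_Z-\Gamma_Y=R_2$. The second term in~\eqref{eq:rate} is thus $R_2-(a-c)^+=\min\{R_2,R_3\}$, and the theorem follows.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
The bounds $T_1$ and $T_2$ are obtained as in the noncausal converse of~\cite{HS2}, but with the direction of time reversed. After the reversal, the eavesdropper's past can be separated out as an auxiliary variable independent of the current state. This is what yields $T_3$.

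Take a sequence of codes achieving the rate $R$, and define
\[
U_i=Z^{i-1},\qquad W_i=(Y_{i+1}^n,S_{i+1}^n),\qquad V_i=(M,S^{i-1}).
\]
Then $\Omega_i=(U_i,W_i,V_i,S_i)$ consists of $(M,S^n,Z^{i-1},Y_{i+1}^n)$. Because the encoder is causal, $U_i$ is independent of $S_i$. Because the channel is memoryless and has no feedback, $(U_i,W_i,V_i)\to(X_i,S_i)\to(Y_i,Z_i)$.

We use two telescoping identities, both forms of the Csisz\'ar sum identity:
\begin{align}
H(Z^n|M,S^n)-H(Y^n|M,S^n)&=\sum_{i=1}^n\big[H(Z_i|\Omega_i)-H(Y_i|\Omega_i)\big],\label{eq:tel1}\\
H(Y^n,S^n)-H(Z^n)&=\sum_{i=1}^n\big[H(Y_i,S_i|U_i,W_i)-H(Z_i|U_i,W_i)\big].\label{eq:tel2}
\end{align}
The $i$th summand in~\eqref{eq:tel1} is $H(Z^i,Y_{i+1}^n|M,S^n)-H(Z^{i-1},Y_i^n|M,S^n)$. The $i$th summand in~\eqref{eq:tel2} is $H(Z^{i-1},Y_i^n,S_i^n)-H(Z^i,Y_{i+1}^n,S_{i+1}^n)$. The left side of~\eqref{eq:tel2} also satisfies
\begin{equation}\label{eq:tel3}
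H(Y^n,S^n)-H(Z^n)\le\sum_{i=1}^n\big[H(Y_i,S_i)-H(Z_i|U_i)\big].
\end{equation}

By Fano's inequality and the independence of $M$ and $S^n$,
\begin{equation}\label{eq:c1}
nR-o(n)\le H(Y^n|S^n)-H(Y^n|M,S^n)\le\sum_{i=1}^n\big[H(Y_i|S_i)-H(Y_i|\Omega_i)\big].
\end{equation}
By Fano's inequality and the secrecy condition,
\begin{align}
nR-o(n)&\le I(M;Y^n,S^n)-I(M;Z^n)\nonumber\\
&=H(Y^n,S^n)-H(Z^n)+H(Z^n|M)-H(Y^n,S^n|M)\nonumber\\
&\stackrel{(a)}{\le}H(Y^n,S^n)-H(Z^n)+H(Z^n|M,S^n)-H(Y^n|M,S^n),\label{eq:c2}
\end{align}
where $(a)$ uses $H(Z^n|M)\le H(Z^n,S^n|M)$.

Let $Q$ be uniform on $[1:n]$ and independent of everything else. Set $U=(Q,U_Q)$, $W=W_Q$, $V=V_Q$, and $(S,X,Y,Z)=(S_Q,X_Q,Y_Q,Z_Q)$. This distribution is admissible. Compare the bounds above with~\eqref{eq:T}, using $H(Y|S,Q)\le H(Y|S)$. Inequality~\eqref{eq:c1} gives $R\le T_1+o(1)$. Inequality~\eqref{eq:c2}, with~\eqref{eq:tel1} and~\eqref{eq:tel2}, gives $R\le T_2+o(1)$. The same inequality, with~\eqref{eq:tel1} and~\eqref{eq:tel3}, gives $R\le T_3+o(1)$.

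It remains to bound the alphabets. By~\eqref{eq:T}, the three terms depend only on $p(x,s)$ and the four numbers
\[
H(Y|\Omega),\qquad H(Z|\Omega),\qquad H(Y,S|U,W)-H(Z|U,W),\qquad H(Z|U).
\]
Apply Carath\'eodory's theorem three times. For each $(u,w)$, reweight the values of $V$, preserving $p(x,s|u,w)$ and the contributions to the first two numbers. Then, for each $u$, reweight the values of $W$, preserving $p(x,s|u)$ and the contributions to the first three. Finally, reweight the values of $U$, preserving $p(x,s)$ and all four. Each step leaves at most $|\mathcal X||\mathcal S|+4$ values. The values of $V$ can be relabeled separately for each $(u,w)$, and those of $W$ for each $u$. Every remaining $u$ still has $p(s|u)=p(s)$, so admissibility is preserved. The resulting set of distributions is compact, and the maximum is attained. Letting $n\to\infty$ completes the proof.

\section{Conclusion}
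Using the cloud center to carry a hash that helps the receiver, and that the eavesdropper largely knows already, improves on the lower bounds of~\cite{CEG,HS2,BPS} for causal state information at both legitimate terminals. Together with an upper bound that uses causality, it gives the secrecy capacity of layered channels, where the causal and noncausal capacities can differ.

For a general channel, Corollary~\ref{cor:lower} and Theorem~\ref{thm:upper} are separated by the term $H(W|U,Z)$, and we do not claim that either is tight. A simple case left open is Example 1 with the erasures replaced by binary symmetric noise. There Theorem~\ref{thm:free} decides whether $\Cs=C_0$, but it does not give the value of $\Cs$ when the two differ.

\appendices

\section{Proof of Proposition~\ref{prop:chain}}\label{app:chain}
We use the standard combination of Slepian--Wolf coding and privacy amplification, as in~\cite{HS1}. All distances below are total variation distances.

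\begin{lemma}\label{lem:bin}
Let $(\Xi^\nu,F^\nu,F'^\nu)$ be $\nu$ i.i.d.\ copies of a finite-valued triple. Let $r_1>H(\Xi|F)$, $r_2>0$, and $r_1+r_2<H(\Xi|F')$. There are binary strings $J(\Xi^\nu)$ and $K(\Xi^\nu)$, of lengths $\lceil\nu r_1\rceil$ and $\lceil\nu r_2\rceil$, and a number $\eta$ exponentially small in $\nu$, such that:
\begin{enumerate}
\item $\Xi^\nu$ can be recovered from $(J,F^\nu)$ with error probability at most $\eta$;
\item the law of $(J,K,F'^\nu)$ is within $\eta$ of the product of the uniform law and the law of $F'^\nu$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Assign the values $(J,K)$ uniformly and independently to all sequences, and fix a small $\gamma>0$. Outside an event of exponentially small probability $\tau$,
\[
p(\Xi^\nu|F^\nu)\ge2^{-\nu(H(\Xi|F)+\gamma)},\qquad p(\Xi^\nu|F'^\nu)\le2^{-\nu(H(\Xi|F')-\gamma)}.
\]
By the union bound, the expected error probability is at most $\tau+2^{\nu(H(\Xi|F)+\gamma-r_1)}$. By the leftover hash lemma~\cite{HILL}, the expected distance is at most $2\tau+2^{1+\nu(r_1+r_2-H(\Xi|F')+\gamma)/2}$. Both are exponentially small, so some assignment makes their sum exponentially small.
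\end{IEEEproof}

We may assume that the bound in Proposition~\ref{prop:chain} is positive. Then $I(L;Y^N|S^N)\ge H(L)-H(A|Y^N,S^N)>0$, and so $C_0>0$. Choose $r_1>H(A|Y^N,S^N)$ and $r_2>0$ with
\[
r_1+r_2<\min\{H(L),\,H(A,S^N|Z^N)\}.
\]
Apply Lemma~\ref{lem:bin} with $\Xi=(A,S^N)$, $F=(Y^N,S^N)$, and $F'=Z^N$.

\subsubsection*{Encoding}
The code has $q$ rounds. Each round consists of $\nu$ runs of the procedure, with fresh private randomness, and so takes an input string $L^\nu$ of $\nu H(L)$ bits. At the end of round $j$ the sender computes the strings $(J_j,K_j)$ of the lemma. In round 1 the input is uniformly random. In round $j\in[2:q]$ it is
\[
\big(J_{j-1},\;M_j\oplus K_{j-1},\;\text{fresh uniform bits}\big),
\]
where $M_j$ is a message of $\lceil\nu r_2\rceil$ bits. The first two parts fit for large $\nu$, because $r_1+r_2<H(L)$. After round $q$, the sender transmits $J_q$ with an ordinary channel code of vanishing maximal error probability. Since $C_0>0$, this takes $O(\nu)$ channel uses, with a constant that does not depend on $q$. The encoder is causal.

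\subsubsection*{Analysis of the information leakage}
Fix the values of all messages. Let $\mu$ be the law of the eavesdropper's output in a round with uniform input. We claim that her outputs in rounds $1,\ldots,j$, together with $(J_j,K_j)$, have a law within $j\eta$ of the product of $\mu^{\otimes j}$ and the uniform law.

For $j=1$ this is Lemma~\ref{lem:bin}. Assume it for $j-1$, and replace the law at the end of round $j-1$ by the product law. This changes every later law by at most $(j-1)\eta$. After the replacement, the input of round $j$ is uniform and independent of the eavesdropper's earlier outputs. The whole round is then independent of those outputs, and Lemma~\ref{lem:bin} applies to it at a further cost of $\eta$. This proves the claim. It also shows that the actual input of round $j$ is within $(j-1)\eta$ of uniform.

The final transmission depends on the earlier rounds only through $J_q$. Hence, for every value of $M=(M_2,\ldots,M_q)$, the law of the eavesdropper's entire output is within $q\eta$ of one fixed law. For fixed $q$, her output alphabet has size $2^{O(\nu)}$, and $\eta$ is exponentially small. By the uniform continuity of entropy, the mutual information between $M$ and her output tends to zero.

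\subsubsection*{Decoding and analysis of the probability of error}
The receiver decodes $J_q$ and works backward. From $J_j$ and his observations in round $j$ he recovers the records of that round. These give him $K_j$ and, for $j\ge2$, the strings $J_{j-1}$ and $M_j\oplus K_{j-1}$. After reaching round 1 he decrypts all messages. The input of round $j$ is within $(j-1)\eta$ of uniform, so recovery in that round from the true $J_j$ fails with probability at most $j\eta$. The total error probability is at most $q^2\eta+o(1)$.

\subsubsection*{Rate analysis}
The rate is $(q-1)\lceil\nu r_2\rceil/(q\nu N+O(\nu))$. It approaches $r_2/N$ as $\nu\to\infty$ and then $q\to\infty$. Other blocklengths are handled by padding with a constant input. Taking the supremum over $r_1,r_2$ proves the first assertion.

For a random codebook, concatenate independent runs with fixed codebooks, in proportions that approximate the pmf of $\Cc$. The three entropies add over the runs. Applying the first assertion to the concatenation and passing to the limit proves the second.

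\section{Proof of Proposition~\ref{prop:WZ}}\label{app:WZ}
For each $u^n$, draw $2^{n(I(W;V,X,S|U)+\de)}$ independent sequences from $\prod_ip(w_i|u_i)$. Independently, for each $(u^n,v^n,w^n,s^n)$, draw $2^{n(I(D;X|U,V,W,S)+\de)}$ sequences from $\prod_ip(d_i|u_i,v_i,w_i,s_i)$.

Let $W^n$ be the first word in the codebook of $U^n$ that is jointly typical with $(U^n,V^n,X^n,S^n)$. Let $D^n$ be the first word in the codebook of $(U^n,V^n,W^n,S^n)$ that is jointly typical with $(U^n,V^n,W^n,X^n,S^n)$. In either case, take the first word of the codebook if no word qualifies. Use increasing typicality parameters in successive steps, the last being $\epsilon$. By the covering lemma, applied twice, and the conditional typicality lemma~\cite{EGK}, all eight sequences are jointly typical with probability tending to one.

The first family of codebooks is independent of $(U^n,Y^n,S^n)$. By the joint typicality lemma, the expected number of words in the codebook of $U^n$ that are jointly typical with $(U^n,Y^n,S^n)$ is at most
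\[
2^{n(I(W;V,X,S|U)-I(W;Y,S|U)+\de)}=2^{n(a+\de)}.
\]
The second family is independent of $(U^n,V^n,W^n,Y^n,S^n)$. The expected number of words in the relevant codebook that are jointly typical with these five sequences is at most
\[
2^{n(I(D;X|U,V,W,S)-I(D;Y|U,V,W,S)+\de)}=2^{n(I(D;X|U,V,W,Y,S)+\de)}.
\]
By Markov's inequality, after enlarging $\de$, the two lists obey these size bounds with probability tending to one. They contain $W^n$ and $D^n$, respectively, whenever the eight sequences are jointly typical.

Assign to each $w^n$ an independent uniform string $B^*(w^n)$ of length $\lceil n(a+\de)\rceil$, with $\de$ enlarged once more. With probability tending to one, no other sequence in the first list receives the same string as $W^n$.

Fix codebooks and strings for which the sum of all these failure probabilities tends to zero. Conditioning on the failure event changes each entropy bound below by $o(n)$. Part 1 follows from the size of conditionally typical sets, and part 2 from the size of the first codebook. Part 3 is Fano's inequality. Part 4 follows from the size of the second list.

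\section{Comparison with the Generalized Feedback Bound}\label{app:BPS}
In~\cite[Thm.~1]{BPS}, let the input be a Shannon strategy $\Sigma:\mathcal S\to\mathcal X$, the feedback be $S$, and the legitimate output be $\bar Y=(Y,S)$. Rename the auxiliary variables $(Q,U,T,V)$ of that theorem as $(U,V,W,D)$. Their distribution is
\[
p(u,v)\,p(\sigma|v)\,p(s)\,p(d|v,\sigma,s)\,p(w|d),\qquad X=\Sigma(S),
\]
which is admissible. Put
\[
\xi=I(D;\Sigma|V,\bar Y),\qquad
\zeta=\max\{I(U;\bar Y),\xi\},\qquad
\kappa=I(D;\bar Y|V,W)-I(D;Z|V,W).
\]
Then $R_{\rm BPS}$ is the maximum, over these distributions, of the two rates
\begin{align*}
R'&=\min\{I(V;\bar Y)-I(V;Z,W|U)-\zeta+\kappa,\;\;I(V;\bar Y)-\zeta\},\\
R''&=\min\{\kappa,\;\;I(V;\bar Y)-\xi\}.
\end{align*}

Evaluate Theorem~\ref{thm:lower} at the same distribution. We have $I(W,D;X|U,V,\bar Y)\le\xi$, so $R_1\ge I(V;\bar Y)-\xi$. Since $S$ is part of $\bar Y$,
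\begin{align*}
R_2&=I(V,D,S;\bar Y|U,W)-I(V,D,S;Z|U,W)\\
&\ge I(V,D;\bar Y|U,W)-I(V,D;Z|U,W)\\
&=I(V;\bar Y)-I(U;\bar Y)+I(V;W|U,\bar Y)-I(V;Z,W|U)+\kappa .
\end{align*}
Also $I(W;V,X|U,\bar Y)\le I(V;W|U,\bar Y)+\xi$, and therefore
\[
R_3\ge I(V;\bar Y)-I(V;Z,W|U)-\xi+\kappa .
\]
Thus $\min\{R_1,R_2,R_3\}\ge R'$. With $U=V$, the same inequalities give $R_2\ge\kappa$ and $R_3\ge\kappa+I(V;\bar Y)-\xi$. Hence $\min\{R_1,R_2,R_3\}\ge R''$ whenever $R''\ge0$. This shows that Theorem~\ref{thm:lower} contains $R_{\rm BPS}$.

Now suppose that $X\to(Z,S)\to Y$. Then $\kappa\le I(D;\bar Y|V,W,Z)\le H(S|V,Z)$. The first term of $R'$ is consequently at most
\[
I(V;Y|U,S)-I(V;Z|U)+H(S|U,V,Z)=I(V;Y|U,S)-I(V;Z|U,S)+H(S|Z,U),
\]
and its second term is at most $I(U,V;Y|S)$. So $R'\le R_{\rm HS}$. Likewise,
\[
R''\le\min\{H(S|V,Z),\,I(V;Y|S)\}\le R_{\rm HS}.
\]
Therefore $R_{\rm BPS}\le R_{\rm HS}$ for such channels.

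\end{document}
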